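\documentclass[10pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{question}{Question}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[Sharp Lipschitz bounds on the half-sphere]{Sharp Lipschitz bounds for injective transport onto fully supported log-concave measures on the half-sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Fathi, Fradelizi, Gozlan and Zugmeyer showed that no injective contraction sends the uniform measure on the half-sphere $\Sd^n_+$ onto a different measure with full support. We give a sharp quantitative form of this result for log-concave targets with full support. If $m>0$ is the infimum of the density, then the least Lipschitz constant of an injective transport map lies between $1/m$ and $1+C(1/m-1)$, where $C$ is universal. It equals $1/m$ when $n\geq C$, when $m\leq 1/C$, and when the density is radial.
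\end{abstract}

\maketitle

\section{Introduction}

This note measures by how much the contraction theorem fails on the half-sphere. The Euclidean statement in the background is due to Caffarelli \cite{Caf}:

\begin{thm}
If a probability measure on $\R^d$ has a log-concave density with respect to the standard Gaussian measure, then the quadratic optimal transport map from the Gaussian onto it is a contraction.
\end{thm}

Since a contraction carries spectral and isoperimetric bounds from the source to the target, E.~Milman \cite{Mil} asked for Riemannian versions with the sphere as source. His conjecture is now known to hold in dimension two and to fail in higher dimensions; see \cite{AHZ,Ary} and the references there.

Let $n\geq2$, let $\Sd^n_+=\{x\in\Sd^n:x_{n+1}\geq0\}$ carry the geodesic distance, and let $N$ be its pole and $\sigma_+$ its uniform probability measure. For a log-concave probability measure $\nu$ on a convex subset of $\Sd^n_+$, Beck and Jerison \cite{BJ} asked whether
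\begin{itemize}
\item[(a)] some injective contraction sends $\sigma_+$ onto $\nu$;
\item[(b)] the $W_2$ optimal map from $\sigma_+$ to $\nu$ is a contraction.
\end{itemize}
Fathi, Fradelizi, Gozlan and Zugmeyer \cite[Corollaries 6 and 7]{FFGZ} answered both questions negatively, using targets supported on the whole half-sphere. They also showed that Lipschitz constants blow up when the target concentrates at $N$ \cite[Remark 9]{FFGZ}. Aryan, Han and Zhu \cite{AHZ} then proved that (a) holds for uniform measures on convex sets, and for certain weighted proper subdomains of $\Sd^2_+$, while (b) can fail for a uniform target. They also removed injectivity from the obstruction of \cite{FFGZ} by a volume argument.

We work in the setting of the counterexamples of \cite{FFGZ}. Throughout, $d\nu=\rho\,d\sigma_+$ is a \emph{log-concave probability measure with full support}: $\log\rho$ is finite and concave along geodesics in the open half-sphere. Set
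\[
m=\inf_{x_{n+1}>0}\rho(x),\qquad
\mathcal L(\nu)=\inf\{\Lip(T)\;:\;T:\Sd^n_+\to\Sd^n_+\text{ injective},\ T_\#\sigma_+=\nu\}.
\]
Note that $m<1$ unless $\nu=\sigma_+$. The volume argument of \cite{AHZ}, run with a general Lipschitz constant, gives $\mathcal L(\nu)\geq m^{-1/n}$. In the other direction, Fathi, Mikulincer and Shenfeld \cite{FMS} bound a transport map on the sphere in terms of $\Lip(\log\rho)$. That quantity is not controlled by $m$, as $\rho\propto\exp\sqrt{x_{n+1}}$ shows. Our result is that $m$ alone governs $\mathcal L(\nu)$.

\begin{thm}\label{thm:main}
There is a universal constant $C_0$ such that the following holds for every $n\geq2$ and every log-concave probability measure $\nu$ with full support in $\Sd^n_+$.
\begin{enumerate}
\item[(i)] If $m=0$, no Lipschitz map, injective or not, sends $\sigma_+$ onto $\nu$.
\item[(ii)] If $m>0$, then
\[
\frac1m\leq\mathcal L(\nu)\leq1+C_0\Big(\frac1m-1\Big).
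\]
\item[(iii)] Suppose that $m>0$, and that $n\geq C_0$, or $m\leq1/C_0$, or $\rho$ depends only on the distance to $N$. Then
\[
\mathcal L(\nu)=\frac1m,
\]
and this value is attained by a homeomorphism fixing the equator pointwise.
\end{enumerate}
\end{thm}

The lower bound also applies to the $W_2$ optimal map (Corollary \ref{cor:W2}), so it quantifies both negative answers. It is a short refinement of the boundary argument in \cite[Proposition 12]{FFGZ}. Most of the work goes into the upper bounds, where the exact constant allows no loss near the equator. Our maps are triangular, in the spirit of Knothe \cite{Kno}: they move mass first along parallels and then along meridians. On parallels we use the heat flow construction of Kim and Milman \cite{KM}, and a radially projected variant of it. We do not claim that these maps are $W_2$ optimal.

The letters $c,C$ denote positive universal constants that may change from line to line. Bounds on derivatives of Lipschitz maps are meant almost everywhere.

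\section{The obstruction at the equator}

Let $\Sigma=\Sd^{n-1}$, with uniform probability measure $d\theta$. We write $(t,\theta)\in[0,\pi/2]\times\Sigma$ for the point $(\cos t\,\theta,\sin t)$. Then $d\sigma_+=p(t)\,dt\,d\theta$, where $p(t)=p(0)\cos^{n-1}t$ satisfies
\begin{equation}\label{eq:p}
p(t)\leq C\sqrt n\,e^{-(n-1)t^2/2},\qquad\text{and}\qquad p(t)\geq c\sqrt n\,e^{-nt^2}\ \text{ if }t\leq1.
\end{equation}
Put $P(t)=\int_0^tp$ and $\bar P=1-P$. The ratio $\bar P(t)/\cos^nt=p(0)\int_0^1x^{n-1}(1-x^2\cos^2t)^{-1/2}dx$ decreases with $t$. Therefore
\begin{equation}\label{eq:between}
\Big(\frac{\cos t}{\cos s}\Big)^n\ \text{ and }\ \frac{p(t)}{p(s)}\quad\text{both lie between}\quad1\ \text{ and }\ \frac{\bar P(t)}{\bar P(s)}.
\end{equation}

\subsection{A log-concave density is constant on the equator}

When $m>0$ we set $w=\log(\rho/m)$. This function is concave, locally Lipschitz in the open half-sphere, and has infimum $0$.

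\begin{lem}\label{lem:harnack}
If $m>0$, then $|\nabla_\theta w|\leq\frac2\pi w$ and $w(t,\theta)\leq e^2w(t,\theta')$ for all $t,\theta,\theta'$. Moreover $w$ extends continuously by $0$ to the equator.
\end{lem}

\begin{proof}
A concave function with an interior minimum is constant, so we may assume $w>0$. A geodesic tangent to a parallel stays in the open half-sphere for a length $\pi/2$ on each side of the point of tangency. As $w$ is concave and positive on it, the one-sided derivatives at that point are at most $2w/\pi$ in absolute value. Hence $\log w(t,\cdot)$ is $\frac2\pi$-Lipschitz on $\Sigma$, which gives both inequalities.

Choose points with $w(t_k,\theta_k)\to0$. Then $t_k\to0$, and $w(t_k,\theta)\to0$ for any fixed $\theta$. The concave function $w(\cdot,\theta)$ has a limit at $0$, which must thus be $0$. The convergence is uniform in $\theta$ by the second inequality.
\end{proof}

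\subsection{Injective transport maps are at best $1/m$-Lipschitz}

\begin{prop}\label{prop:lower}
Let $T:\Sd^n_+\to\Sd^n_+$ be $L$-Lipschitz, with $T_\#\sigma_+=\nu$. Then $m>0$. If $T$ is injective, then $L\geq1/m$.
\end{prop}

\begin{proof}
The image of $T$ is compact and has full measure, so $T$ is onto. For an interior point $y=T(x)$ we have $\nu(B(y,r))\geq\sigma_+(B(x,r/L))$. Letting $r\to0$ gives $\rho(y)\geq L^{-n}/2$.

If $T$ is injective, it is a homeomorphism, and it preserves the equator by invariance of domain. Hence $T(\{t\leq s\})\subset\{t\leq Ls\}$. By Lemma \ref{lem:harnack},
\[
P(s)\leq\nu(\{t\leq Ls\})=(m+o(1))P(Ls)\qquad\text{as }s\to0,
\]
and so $1\leq mL$.
\end{proof}

\begin{cor}\label{cor:W2}
For a log-concave $\nu$ with full support, the $W_2$ optimal map from $\sigma_+$ to $\nu$ has Lipschitz constant at least $1/m\in[1,+\infty]$.
\end{cor}

\begin{proof}
If $m>0$, then $\rho$ is bounded above and below. The optimal map is then a homeomorphism, as deduced in \cite[Remark 8]{FFGZ} from Loeper's regularity theorem \cite{Loe}. In both cases Proposition \ref{prop:lower} applies.
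\end{proof}

\section{Transport along meridians and parallels}

From now on $0<m<1$, $M=1/m$ and $\ell=\log M$. We set
\[
q(t,\theta)=e^{w(t,\theta)}p(t),\qquad Q(t,\theta)=\int_0^tq,\qquad Z(\theta)=\int_0^{\pi/2}q,\qquad\bar Q=Z-Q,
\]
and often omit the variable $\theta$. Thus $d\nu=mq\,dt\,d\theta$ and $\int Z\,d\theta=M$.

\subsection{The mass of a meridian is controlled by $m$}

\begin{lem}\label{lem:Z}
Let $t_*=\frac12\min\big(1,\sqrt{(1+\ell)/n}\big)$. There is a universal $c_0\in(0,1)$ such that:
\begin{enumerate}
\item[(i)] $c\ell\min(1,t/t_*)\leq w(t,\theta)\leq C\ell(1+\sqrt n\,t)$;
\item[(ii)] $c_0\ell\leq\log Z\leq C\ell$ and $\Lip(\log Z)\leq C\ell$;
\item[(iii)] the function $x\mapsto|x|Z(x/|x|)^{-1/n}$ is convex on $\R^n$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $h=\max_\theta w(t_*,\theta)$. A meridian continues through $N$ into a geodesic of length $\pi$ on which $w$ is concave and non-negative. Together with Lemma \ref{lem:harnack}, this gives
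\[
ch\min(1,t/t_*)\leq w(t,\theta)\leq2h(1+t/t_*).
\]
By \eqref{eq:p}, $\bar P(at_*)\geq ce^{-Ca^2\ell}$ for $0<a\leq1$. Hence
\begin{equation}\label{eq:Zlow}
Z(\theta)-1\geq ce^{-Ca^2\ell}(e^{cah}-1).
\end{equation}
Taking $a=1$ and integrating in $\theta$ gives $e^{ch}-1\leq Ce^{C\ell}(e^\ell-1)$, so $h\leq C\ell$.

Next, \eqref{eq:p} implies $\log\int e^{\lambda t}p\,dt\leq C\min(\lambda,\lambda/\sqrt n+\lambda^2/n)$ for $\lambda\geq0$. With $\lambda=4h/t_*$ and $h\leq C\ell$ we obtain $\log\int e^{2w}p\,dt\leq Ch$. In particular $\ell\leq\max\log Z\leq Ch$. So $h$ and $\ell$ are comparable, which proves (i) and the upper bound on $Z$. For a small fixed $a$, the right side of \eqref{eq:Zlow} is now at least $c(e^{c\ell}-1)\geq e^{c_0\ell}-1$. Finally, by Lemma \ref{lem:harnack} and Jensen's inequality,
\[
|\nabla\log Z|\leq\frac1Z\int wq\,dt\leq\log\Big(\frac1Z\int e^{2w}p\,dt\Big)\leq C\ell.
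\]

For (iii), note that $\phi=e^{-w/(n+1)}$ satisfies $\phi''+\phi\geq0$ along great circles. Its $1$-homogeneous extension $\tilde\phi$ to the upper half-space is therefore convex. By Pr\'ekopa's theorem on marginals, $\psi(x)=\int_0^\infty e^{-\tilde\phi(x,y)}dy$ is log-concave on $\R^n$. Ball's theorem (\cite{Ball}; see \cite[Theorem 2.5.5]{BGVV} for functions that are not even) says that, for a positive integrable log-concave $\psi$, the function $x\mapsto(\int_0^\infty\psi(rx)r^{n-1}dr)^{-1/n}$ is convex. In polar coordinates, $\int_0^\infty\psi(r\theta)r^{n-1}dr=n!\,Z(\theta)/p(0)$.
\end{proof}

The next lemma concerns a single meridian. Its last part is a one-dimensional form of Caffarelli's maximum principle.

\begin{lem}\label{lem:1D}
Fix $\theta\in\Sigma$.
\begin{enumerate}
\item[(i)] $\min(Q(t),\bar Q(t))\leq Cq(t)\cos t/\sqrt n$.
\item[(ii)] If $Z\geq C$ and $Q(t)\leq Z/2$, then $q(t)\geq p(0)(1+cQ(t))$.
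\item[(iii)] Let $\psi\in C^2([0,\pi/2])$ satisfy $\int e^\psi p=Z$ and $\psi''\geq-(n-1)(D^2-1)$, where $D\geq1$. Let $f$ be the increasing map sending $e^\psi p$ onto $q$, and let $\Gamma=\sup_r\cos f(r)/\cos r$. Then $f'(r)\leq\max(f'(r_0),D\Gamma)$ for $0\leq r_0\leq r<\pi/2$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $(\log q)''\leq-(n-1)/\cos^2t$ in the sense of distributions. If $|t'-t|=x\cos t$, then $\cos t'\leq(1+x)\cos t$. So, on the side of $t$ where a supporting line of $\log q$ does not increase,
\[
q(t')\leq q(t)e^{-(n-1)(x-\log(1+x))}.
\]
Integration gives (i).

Define $J$ on $[0,Z]$ by $J(Q(t))=q(t)$. Then $J'(Q)=(\log q)'$, so $J$ is concave and $J''\leq-(n-1)/(J\cos^2t)$. We have $J(0)=p(0)$, and $J(Z/2)\geq cp(0)Z$ by (i). Concavity yields (ii).

Define $J_1$ in the same way from $e^\psi p$. Then $f'=J_1/J$ at corresponding points, and $J_1''\geq-(n-1)D^2/(J_1\cos^2r)$. Suppose that $f'$ has an interior local maximum $a$. The function $aJ-J_1$ then has a local minimum equal to $0$, so it is not strictly concave near that point. By the bounds on $J''$ and $J_1''$, this forces $a^2/\cos^2f\leq D^2/\cos^2r$, hence $a\leq D\Gamma$. As $r\to\pi/2$, both $f'$ and $\cos f/\cos r$ tend to $e^{(\psi(\pi/2)-w(N))/n}$, which is thus at most $\Gamma$. This proves (iii).
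\end{proof}

\subsection{A decomposition of $Z$ defines a transport map}\label{sec:triangular}

Suppose that $Z=\int_0^az_\tau\,d\tau$. We assume that the functions $z_\tau:\Sigma\to(0,\infty)$, $0\leq\tau<a$, are uniformly bounded, piecewise continuous in $\tau$, and satisfy $\Lip(\log z_\tau)\leq C\ell$. Put
\[
\zeta_\tau=\int z_\tau\,d\theta,\qquad g_\tau=z_\tau/\zeta_\tau,\qquad v(\tau,\theta)=\int_0^\tau z_{u}(\theta)\,du.
\]
Suppose also that we have homeomorphisms $\Theta_\tau$ of $\Sigma$ sending $d\theta$ onto $g_\tau\,d\theta$, with $(\tau,\omega)\mapsto\Theta_\tau(\omega)$ Lipschitz. Define $\tau(s)$ and $f(\tau,\theta)$ by
\[
\int_0^{\tau(s)}\zeta_u\,du=MP(s),\qquad Q(f(\tau,\theta),\theta)=v(\tau,\theta),
\]
and set
\[
T(s,\omega)=(f(\tau,\theta),\theta),\qquad\text{where }\tau=\tau(s),\quad\theta=\Theta_\tau(\omega).
\]
This is a homeomorphism of $[0,\pi/2]\times\Sigma$ preserving each end, hence a homeomorphism of $\Sd^n_+$. It fixes the equator if $\Theta_0=\mathrm{id}$. The successive changes of variables send $p\,ds\,d\omega$ to $m\zeta_\tau\,d\tau\,d\omega$, then to $mz_\tau\,d\tau\,d\theta$, and then to $mq\,dt\,d\theta$. So $T_\#\sigma_+=\nu$.

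The map $T$ is locally Lipschitz on $\{0<s<\pi/2\}$. By continuity and convexity of $\Sd^n_+$, it suffices to bound $\|DT\|$ there. Write
\begin{gather*}
\alpha=\tau'\,\partial_\tau f=\frac{Mp(s)}{\zeta_\tau}\,\frac{z_\tau(\theta)}{q(f)},\qquad\beta=\frac{|\nabla_\theta f|}{\cos f},\qquad\gamma=\frac{\cos f}{\cos s},\\
A=\|D\Theta_\tau\|,\qquad B=\tau'\,|\partial_\tau\Theta_\tau|.
\end{gather*}
We have $d\theta=\tau'\partial_\tau\Theta_\tau\,ds+D\Theta_\tau\,d\omega$ and $dt=\alpha\,ds+\nabla_\theta f\cdot d\theta$. In orthonormal frames, separating the block diagonal matrix $(\alpha,\gamma D\Theta_\tau)$ from the other terms gives
\begin{equation}\label{eq:DT}
\|DT\|\leq\max(\alpha,\gamma A)+\beta\gamma A+(1+\beta)B.
\end{equation}
Differentiate $Q(f)=\int_0^\tau z_u\,du$ and $\bar Q(f)=\int_\tau^az_u\,du$ in $\theta$. Lemmas \ref{lem:harnack} and \ref{lem:Z}(i) give
\begin{equation}\label{eq:shear}
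q(f)|\nabla_\theta f|\leq C\ell\min\Big(\int_0^f(1+\sqrt n\,t)q\,dt,\ \int_f^{\pi/2}(1+\sqrt n\,t)q\,dt\Big).
\end{equation}
In particular $\beta\leq C\ell$, by Lemma \ref{lem:1D}(i).

\subsection{Maps of the parallels from the spherical heat flow}

The first estimate below is essentially \cite[Theorem 2]{FMS}. We include a proof because we also need the dependence on a parameter, and a different bound for large $L$.

\begin{lem}\label{lem:heat}
To each probability density $g$ on $\Sigma$ with Lipschitz logarithm one can associate a bi-Lipschitz homeomorphism $\Theta[g]$ sending $d\theta$ onto $g\,d\theta$, with $\Theta[1]=\mathrm{id}$, such that the following holds. Let $(h_u)$ be a $C^1$ path of Lipschitz functions with $\Lip(h_u)\leq L$ and $\Lip(\partial_uh_u)\leq L'$. Let $g_u\propto e^{h_u}$ and $\Theta_u=\Theta[g_u]$.
\begin{enumerate}
\item[(i)] If $L^2\leq n$, then $\|D\Theta_u\|\leq e^{CL/\sqrt n}$ and $|\partial_u\Theta_u|\leq C(1+L)L'/n$.
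\item[(ii)] For any $L$, we have $\max g_u\leq(2+L)^{Cn}$ and
\[
\|D\Theta_u\|+|\partial_u\Theta_u|\leq\frac{(1+L')(2+L)^{Cn}}{g_u\circ\Theta_u}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The bound on $\max g_u$ follows by integrating over a cap of radius $1/(2+L)$ around a maximum point. For $n=2$, define $\Theta[g]$ on the circle by $\int_0^{\Theta(\omega)}g=\omega$; all the estimates follow by differentiation. Assume now that $k=n-2\geq1$.

Let $g^s=e^{s\Delta}g$ and $X_s=-\nabla\log g^s$. The flow $\Phi_{s\to s'}$ of $X$ sends $g^s$ onto $g^{s'}$. We use three standard consequences of $\mathrm{Ric}_\Sigma=k$: the gradient bound, the reverse Poincar\'e inequality, and Herbst's argument for the local log-Sobolev inequality \cite[Sections 3.2, 4.7, 5.4 and 5.5]{BGL}. They give
\begin{gather*}
|\nabla e^{s\Delta}\psi|\leq e^{-ks}e^{s\Delta}|\nabla\psi|,\qquad|\nabla e^{s\Delta}\psi|^2\leq\frac{k}{e^{2ks}-1}\,e^{s\Delta}(\psi^2),\\
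e^{s\Delta}(g^2)\leq e^{4L^2\min(s,1/k)}(g^s)^2.
\end{gather*}
In particular $|X_s|\leq Le^{-ks}$. Given a unit tangent vector $e$ at $x$, let $\Omega$ generate the rotations in the plane of $x$ and $e$. It commutes with $\Delta$ and $|\Omega g|\leq Lg$. At $x$ we have $\nabla^2g^s(e,e)=\Omega e^{s\Delta}\Omega g$. Hence
\begin{equation}\label{eq:hess}
\|\nabla X_s\|\leq Le^{2L^2\min(s,1/k)}\sqrt{\frac{k}{e^{2ks}-1}}+L^2e^{-2ks}.
\end{equation}
Both bounds are integrable on $(0,\infty)$. So $\Phi_{s\to s'}$ converges uniformly, as $s\to\infty$ and $s'\to0$, to a bi-Lipschitz homeomorphism $\Theta[g]$. It is enough to prove the estimates before passing to this limit.

Let $\phi=\partial_uh_u$. At a given point, $-\partial_uX_s=\nabla e^{s\Delta}((\phi-b)g)/g^s$, where the constant $b$ is the value of $e^{s\Delta}(\phi g)/g^s$ at that point. Since $|\phi-b|\leq\pi L'$, we get $|\partial_uX_s|\leq(1+\pi L)L'e^{-ks}$. Also
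\begin{equation}\label{eq:duhamel}
\partial_u\Phi_{s_1\to s_0}=-\int_{s_0}^{s_1}\big(D\Phi_{s\to s_0}\,\partial_uX_s\big)\circ\Phi_{s_1\to s}\,ds.
\end{equation}
If $L^2\leq n$, the integral of \eqref{eq:hess} is at most $CL/\sqrt n$, and (i) follows.

For (ii) we may assume $L\geq2$. Hamilton's matrix Harnack inequality \cite{Ham} states that a positive solution of the heat equation on the round sphere satisfies $\nabla^2\log g^s\geq-1/(2s)$. Use this on $[L^{-2},3L^2]$ and \eqref{eq:hess} elsewhere. The positive part of the largest eigenvalue of $\nabla X_s$ then has time integral at most $C\log L$. So all singular values of $D\Phi_{s\to s'}$, $s'<s$, are at least $L^{-C}$. Their product is $g^s/(g^{s'}\circ\Phi_{s\to s'})$, and $g^s\leq\max g$. The largest one is therefore at most $L^{Cn}/(g^{s'}\circ\Phi_{s\to s'})$. With \eqref{eq:duhamel}, this proves (ii).
\end{proof}

\subsection{Maps of the parallels from a projected heat flow}

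Lemma \ref{lem:heat} will not suffice when $\ell$ is comparable to $n$. There we use the convexity in Lemma \ref{lem:Z}(iii).

\begin{lem}\label{lem:cone}
Let $n\geq3$ and $\kappa\geq1$. Let $F$ be a convex, positively $1$-homogeneous function on $\R^n$ with $|x|/\kappa\leq F(x)\leq|x|$, and put $F_u(x)=(1-u)|x|+uF(x)$ for $u\in[0,1]$. There are bi-Lipschitz homeomorphisms $\Theta_u$ of $\Sigma$, with $\Theta_0=\mathrm{id}$, that send $d\theta$ onto the probability measure proportional to $F_u^{-n}d\theta$ and satisfy
\[
\|D\Theta_u\|+|\partial_u\Theta_u|\leq(n\kappa)^C.
\]
\end{lem}

\begin{proof}
Let $Y$ have density proportional to $e^{-F_u^2/2}$, and let $\xi$ be an independent centered Gaussian vector with covariance $sI$. The density $e^{-U}$ of $Y+\xi$ is smooth and log-concave. Write $Y+\xi=r\theta$, and let $g^s$ be the density of $\theta$. Then $g^0\propto F_u^{-n}$, and $\kappa^{-n}\leq g^s\leq\kappa^n$ by comparison with Gaussians.

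Let $\av{\cdot}$ denote expectation given $\theta$. Under it, $(r,Y)$ has density proportional to $r^{n-1}e^{-H/2}$, where $H=F_u(Y)^2+|r\theta-Y|^2/s$. By homogeneity, $H$ has the law $\chi^2_{2n}$ for every $\theta$. Integrating the heat equation along rays gives
\[
\partial_sg^s+\operatorname{div}(g^sX_s)=0,\qquad X_s=\tfrac12\av{(\nabla U)^\perp/r},
\]
where $\perp$ is the projection onto $\theta^\perp$.

The vector $\nabla U$ is the conditional expectation, given $Y+\xi$, of both $\xi/s$ and $F_u\nabla F_u(Y)$. The function $F_u$ is $1$-Lipschitz, so
\[
\av{|\nabla U|^2}\leq2n\min(1,1/s).
\]
Integration by parts gives $\av{U_r/r}=(n-2)\av{r^{-2}}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:rminus}
\av{U_r/r}=(n-2)\av{r^{-2}}\leq\frac{\av{|\nabla U|^2}}{n-2}\leq\frac{C}{1+s}.
\end{equation}
In particular $|X_s|\leq C$.

We next bound $\nabla X_s$ from below. Fix a unit vector $e\perp\theta$ and let $y=U_e(r\theta)$. Differentiating along the great circle with direction $e$, we find
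\begin{equation}\label{eq:strain}
2\,\nabla_eX_s\cdot e=\av{U_{ee}}-\av{U_r/r}-\av{y^2}+\av{y/r}\av{ry}.
\end{equation}
The Brascamp--Lieb variance inequality \cite{BL} for the law of $r$ reads
\[
\Var\psi\leq\Big\langle\frac{\psi'(r)^2}{U_{rr}+(n-1)/r^2}\Big\rangle.
\]
As $U_{er}^2\leq U_{ee}U_{rr}$, it gives $\Var y\leq\av{U_{ee}}$. Let $j=\frac12(r/\lambda-\lambda/r)$ and $k=\frac12(r/\lambda+\lambda/r)$, with $\lambda>0$ chosen so that $\av j=0$. Then $k^2=1+j^2$, $rj'=k$ and $rk'=j$. The same inequality gives $\av{j^2}\leq1/(n-2)$ and $\Var k\leq\av{j^2}/(n-1)$. Since $0\leq k-1\leq j^2/2$, we deduce $\av{(k-1)^2}\leq C/n^2$. Consequently
\[
\av{y/r}\av{ry}=\av{yk}^2-\av{yj}^2\geq\av y^2-C\av{y^2}/n.
\]
Inserting these bounds in \eqref{eq:strain} yields $\nabla_eX_s\cdot e\geq-C/(1+s)$.

Let $s_1=(4n\kappa)^2$. The backward flow maps $\Phi_{s\to s'}$ of $X$, for $0<s'<s\leq s_1$, are thus $(n\kappa)^C$-Lipschitz. Their Jacobians are at least $\kappa^{-2n}$, so they are uniformly bi-Lipschitz. As $X$ is bounded, they converge to bi-Lipschitz homeomorphisms when $s'\to0$.

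Because $\xi^\perp=-Y^\perp$, we have
\[
X_s=\av{\xi^\perp/(2sr)},\qquad\nabla\log g^s=\av{rY^\perp/s}.
\]
Here $|\xi|\leq\sqrt{sH}$, $|Y|\leq\kappa\sqrt H$ and $r\leq(\kappa+\sqrt s)\sqrt H$. Hence $|\nabla\log g^{s_1}|\leq1$. The $u$-derivative of each of these averages is a covariance with $-F_u\partial_uF_u(Y)$, which is at most $\kappa H$ in absolute value. Using \eqref{eq:rminus}, we obtain
\[
|\partial_uX_s|\leq C\kappa n/\sqrt s,\qquad|\partial_u\nabla\log g^{s_1}|\leq C\kappa n.
\]
Take $\Theta_u=\Phi_{s_1\to0}\circ\Theta[g^{s_1}]$. The estimates follow from \eqref{eq:duhamel} and Lemma \ref{lem:heat}(i). For $u=0$ we have $X=0$ and $g^s=1$, so $\Theta_0=\mathrm{id}$.
\end{proof}

\section{Maps that attain the lower bound}

\subsection{The bound is attained when $m$ is small}

We cut $Z$ into three layers. The first is constant in $\theta$, and produces a purely normal map near the equator. The second is light and deforms the constant into $Z$. The third carries the remaining mass.

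\begin{prop}\label{prop:large}
There is a universal $\ell_0$ such that, if $\ell\geq\ell_0$ and $n\geq2$, some $M$-Lipschitz homeomorphism fixing the equator sends $\sigma_+$ onto $\nu$.
\end{prop}

\begin{proof}
Throughout, $\ell$ exceeds a large universal constant. Put
\[
Z_0=\min Z\in[e^{c_0\ell},M],\qquad\varepsilon=Z_0^{-1/2},\qquad K=\exp(C_1\sqrt\ell\log\ell),
\]
with $C_1$ a large universal constant. For each fixed $C$, $\ell^CK\varepsilon\to0$ as $\ell\to\infty$.

\emph{The decomposition.} Call $n$ \emph{intermediate} if $\sqrt\ell<n<\ell^3$. For such $n$, set $F=(Z_0/Z)^{1/n}$ on $\Sigma$ and $Z_u=Z_0(1-u+uF)^{-n}$. By Lemma \ref{lem:Z}, the homogeneous extension of $F$ satisfies the hypotheses of Lemma \ref{lem:cone} with $\kappa=e^{C\sqrt\ell}$. For other $n$, set $Z_u=Z_0^{1-u}Z^u$. In both cases $Z_u$ goes from $Z_0$ to $Z$ as $u$ runs over $[0,1]$, with $0\leq\partial_u\log Z_u\leq K$ and $\Lip(\log Z_u)\leq C\ell$. Define
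\[
z_\tau=\begin{cases}\varepsilon Z_0,&0\leq\tau\leq1,\\ \varepsilon Z_{\tau-1},&1\leq\tau\leq2,\\ Z-2(\tau-2)E,&2<\tau\leq3,\end{cases}\qquad\text{where }E=\int_0^2z_u\,du.
\]
Then $\int_0^3z_\tau\,d\tau=Z$, $E\leq2\varepsilon Z$ and $\Lip(E/Z)\leq C\ell\varepsilon$. It follows that $Z/2\leq z_\tau\leq Z$ for $\tau>2$, and that $\Lip(\log z_\tau)\leq C\ell$ for all $\tau$. The normalized densities $g_\tau$ are continuous in $\tau$. The bound on $\partial_u\log Z_u$ gives
\begin{equation}\label{eq:growth}
v(\tau,\theta)\geq\frac{z_\tau(\theta)}{2K}\qquad(1\leq\tau\leq2).
\end{equation}

We claim that the maps $\Theta_\tau$ can be chosen equal to the identity for $\tau\leq1$, with
\begin{equation}\label{eq:angular}
\|D\Theta_\tau\|+\sqrt n\,|\partial_\tau\Theta_\tau|\leq K\max\Big(1,\frac1{g_\tau\circ\Theta_\tau}\Big).
\end{equation}
If $n$ is not intermediate, take $\Theta_\tau=\Theta[g_\tau]$. Here $L,L'\leq C\ell$, and we apply Lemma \ref{lem:heat}(i) if $n\geq\ell^3$ and Lemma \ref{lem:heat}(ii) if $n\leq\sqrt\ell$. If $n$ is intermediate, use Lemma \ref{lem:cone} on $[1,2]$, noting that $(n\kappa)^C\leq e^{C\sqrt\ell}$. On $[2,3]$ put
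\[
\Theta_\tau=\Theta_2\circ\Theta[\tilde g_\tau],\qquad\tilde g_\tau\propto1-2(\tau-2)(E/Z)\circ\Theta_2.
\]
Lemma \ref{lem:heat}(i) applies to $\tilde g_\tau$ with $L,L'\leq C\ell\varepsilon K\leq1$. This proves \eqref{eq:angular}.

Let $T$ be the map of Section \ref{sec:triangular}. Since $\tau'\leq C\sqrt nM/\zeta_\tau$ and $\zeta_\tau\leq M$, \eqref{eq:angular} implies
\begin{equation}\label{eq:AB}
A+B\leq\frac{CKM}{\min(z_\tau(\theta),\zeta_\tau)}.
\end{equation}
For $\tau\leq2$ we have $P(s)\leq2\varepsilon$, so $\gamma\leq1/\cos s\leq2$ by \eqref{eq:between}. In that range we also have $v\leq Z/2$. Whenever $v\leq Z/2$, Lemma \ref{lem:1D}(ii) gives
\begin{equation}\label{eq:qlow}
q(f)\geq p(0)(1+cv).
\end{equation}

\emph{The range $\tau<1$.} Here $A=1$, $B=0$ and $z_\tau=\zeta_\tau$. By \eqref{eq:qlow} and \eqref{eq:shear}, $\alpha\leq M/(1+cv)$ and $\beta\gamma\leq C\ell\min(1,v)$. Since $M=e^\ell$ is much larger than $\ell$, \eqref{eq:DT} gives
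\[
\|DT\|\leq\max\Big(\frac M{1+cv},2\Big)+C\ell\min(1,v)\leq M.
\]

\emph{The range $1<\tau<2$.} Here $z_\tau,\zeta_\tau\geq\varepsilon Z_0=1/\varepsilon$. So $A+B\leq CK\varepsilon M$ by \eqref{eq:AB}, and $\alpha\leq CK\varepsilon M$ by \eqref{eq:growth} and \eqref{eq:qlow}. As $\beta\leq C\ell$, we get $\|DT\|\leq C\ell K\varepsilon M\leq M$.

\emph{The range $\tau>2$.} Here $\zeta_\tau\geq M/2$, and both $\bar P(s)$ and $\bar Q(f)/Z$ lie between $(3-\tau)/2$ and $3-\tau$. Thus $\bar P(f)\leq\bar Q(f)\leq2Z\bar P(s)$, and $\gamma\leq(2Z)^{1/n}$ by \eqref{eq:between}. Let $S=\min(Z,M)\geq\varepsilon^{-2}$. The first bound of Lemma \ref{lem:heat}(ii), applied to the density $Z/M$, gives
\[
Z^{1/n}\leq\ell^CS^{1/n}\leq\ell^C\sqrt S\leq\ell^C\varepsilon S.
\]
By \eqref{eq:AB}, $\gamma A+B\leq\ell^CK\varepsilon M$.

It remains to bound $\alpha\leq2Zp(s)/q(f)$. If $v\leq Z/2$, we use \eqref{eq:qlow} and $v\geq E\geq\varepsilon Z/(2K)$ to get $\alpha\leq CK/\varepsilon\leq CK\varepsilon M$. If $v\geq Z/2$, let $f_0$ be the increasing map sending $Zp$ onto $q$, and write $f=f_0(r)$. Then $r$ is at least the median $r_0$ of $p$. Also $\bar P(s)\leq2\bar P(r)$, so $p(s)\leq2p(r)$ and $\alpha\leq4f_0'(r)$. Now $f_0'(r_0)\leq C$ by Lemma \ref{lem:1D}(ii). Lemma \ref{lem:1D}(iii) applies with $D=1$, and $\Gamma\leq Z^{1/n}$ by \eqref{eq:between}. Hence $\alpha\leq CZ^{1/n}\leq\ell^C\varepsilon M$.

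Altogether $\|DT\|\leq\ell^CK\varepsilon M\leq M$ in this range too.
\end{proof}

\subsection{The bound is attained in high dimension}

When $\ell$ is bounded there is no room for a thin layer. Instead we let $g_\tau$ leave the constant density quadratically in $\tau$, and use that $Z$ concentrates around $M$.

\begin{prop}\label{prop:high}
There is a universal $n_0$ such that, if $0<\ell\leq\ell_0$ and $n\geq n_0$, some $M$-Lipschitz homeomorphism fixing the equator sends $\sigma_+$ onto $\nu$.
\end{prop}

\begin{proof}
Constants may now depend on the universal number $\ell_0$, and $n$ is large. Let $G=Z/M$, so that $-(1-c_0)\ell\leq\log G\leq C\ell$.

\emph{The decomposition.} For $R\geq1$, choose a smooth, non-decreasing, eventually constant function $\chi$ on $[0,\infty)$ with $\chi(x)=x^2/2$ on $[0,R]$ and $-1/R\leq\chi''\leq1$. Put
\[
\chi_n(\tau)=\chi(\sqrt{n-1}\,\tau),\qquad\Lambda(b)=\log\int_0^{\pi/2}e^{b\chi_n}p\,d\tau,\qquad b_*=e^{2\ell_0}.
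\]
The function $\Lambda$ is convex and increasing, and $\Lambda(0)=0$. By dominated convergence, $\Lambda'(b)\to1/(2(1-b))$ uniformly on $[-b_*,0]$ as $\min(n,R)\to\infty$. So, for large $n$ and $R$, we have $\Lambda'\geq c$ on $[-b_*,\infty)$ and
\[
\Lambda(b)\leq-\tfrac12(1-c_0/2)\log(1-b)\qquad(-b_*\leq b\leq0).
\]
In particular the equation $\Lambda(b(\theta))=\log G(\theta)$ has a unique solution $b(\theta)\geq-b_*$. It satisfies $|b|+\Lip(b)\leq C_2\ell$, with $C_2$ independent of $R$. We now fix a large $R\geq C_2$ and the function $\chi$.

Let $D=e^{(1-c_0/2)\ell}$. Where $b\leq0$, the last display and $(1-c_0/2)^2\geq1-c_0$ give $1-b\leq D^2$. Where $b\geq0$, we have $b/R\leq\ell\leq D^2-1$. In both cases
\begin{equation}\label{eq:semiconvex}
b(\theta)\chi_n''\geq-(n-1)(D^2-1).
\end{equation}
We apply Section \ref{sec:triangular} with
\[
z_\tau(\theta)=Me^{b(\theta)\chi_n(\tau)}p(\tau),\qquad\Theta_\tau=\Theta[g_\tau],\qquad0\leq\tau<\pi/2.
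\]
Note that $\Theta_0=\mathrm{id}$. Write $\delta=\ell/\sqrt n$ and $y=\min(1,\sqrt n\,\tau)$.

\emph{Estimates on the parallels.} We have $\chi_n\leq Cy^2$ and $\chi_n'\leq C\sqrt n\,y$. Lemma \ref{lem:heat}(i), applied locally in $\tau$, gives
\[
A\leq e^{C\delta},\qquad|\partial_\tau\Theta_\tau|\leq C\delta y.
\]
By the Poincar\'e inequality on $\Sigma$, $\int|b|\,d\theta\leq C\int|G-1|\,d\theta\leq C\delta$. Hence $\zeta_\tau=Me^{\eta(\tau)}p(\tau)$ with $|\eta|\leq C\delta y$. Use $P(s)=\int_0^\tau e^\eta p$ when $y<1$, and $\bar P(s)=\int_\tau^{\pi/2}e^\eta p$ when $y=1$. In both cases $|\log(\bar P(s)/\bar P(\tau))|\leq C\delta y$. By \eqref{eq:between},
\[
\tau'=e^{-\eta}\frac{p(s)}{p(\tau)}\leq e^{C\delta y},\qquad\frac{\cos\tau}{\cos s}\leq e^{C\delta},\qquad B\leq C\delta y.
\]
Moreover $\bar P(f)\leq\bar Q(f)\leq e^{C\ell}\bar P(\tau)$. So $\Gamma=\sup\cos f/\cos\tau\leq e^{C\ell/n}$, and $\gamma\leq e^{C\delta}$.

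\emph{The normal derivative.} Suppose first that $y\leq y_0$, a small constant. From $P(f)\leq v\leq e^{C\ell}P(\tau)$ we get $f\leq n^{-1/2}$. Then $w\leq C\ell$ on $[0,f]$, so also $P(f)\geq e^{-C\ell}P(\tau)$. As $p$ is comparable to $\sqrt n$ on $[0,n^{-1/2}]$, it follows that
\[
c\tau\leq f\leq C\tau,\qquad|f-\tau|\leq C\ell\tau.
\]
Lemma \ref{lem:Z}(i) gives $w(f,\theta)\geq c\ell y$, and $|(\log p)'|\leq Cn\tau$ between $\tau$ and $f$. Therefore
\[
\log\partial_\tau f=\ell+b\chi_n(\tau)-w(f,\theta)+\log\frac{p(\tau)}{p(f)}\leq\ell-c\ell y+C\ell y^2.
\]
For $y_0$ small enough this is at most $\ell-c\ell y/2$. For $y\geq y_0$, Lemma \ref{lem:1D}(iii) and \eqref{eq:semiconvex} give
\[
\log\partial_\tau f\leq\max\big(\ell-c\ell y_0/2,\ (1-c_0/2)\ell+C\ell/n\big).
\]
Combining these with the bound on $\tau'$, we obtain $\alpha\leq Me^{-c\ell y}$ everywhere, for large $n$.

\emph{The shear.} We claim that $\beta\leq C\ell\min(f,n^{-1/2})$. By concavity and Lemma \ref{lem:Z}(i), $\partial_tw\leq w/t\leq C\sqrt n$ for $t\geq n^{-1/2}$. So there is $C_3\geq1$ such that $-\partial_tq\geq\frac n2q\tan t$ for $t\geq C_3/\sqrt n$. For such $t$,
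\[
(1+\sqrt n\,t)q\leq\frac{C\cos t}{\sqrt n}(-\partial_tq).
\]
If $f\geq C_3/\sqrt n$, the second integral in \eqref{eq:shear} is thus at most $Cq(f)\cos f/\sqrt n$. If $f\leq C_3/\sqrt n$, then $q$ is comparable to $\sqrt n$ on $[0,f]$, and the first integral is at most $Cfq(f)$. This proves the claim. Since $f\leq C\tau$ for $y\leq y_0$, we conclude that $\beta\leq C\delta y$.

Now \eqref{eq:DT} reads
\[
\|DT\|\leq\max\big(Me^{-c\ell y},e^{C\delta}\big)+C\delta y\leq M-c\ell y+\frac{C\ell y}{\sqrt n},
\]
which is at most $M$ for large $n$.
\end{proof}

\section{The remaining cases}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:lower} gives (i) and the lower bounds, and the case $m=1$ is trivial. Propositions \ref{prop:large} and \ref{prop:high} give $\mathcal L(\nu)=M$ when $\ell\geq\ell_0$ or $n\geq n_0$. For the other assertions we use Section \ref{sec:triangular} with $z_\tau=Zp(\tau)$ and $\Theta_\tau=\Theta[Z/M]$. Then $\tau=s$, $B=0$ and $\bar Q(f)=Z\bar P(s)$.

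If $\rho$ is radial, then $Z=M$, $\Theta_\tau=\mathrm{id}$ and $\beta=0$. By \eqref{eq:between}, $\gamma\leq M^{1/n}$. Since $\partial_sf=M$ at $s=0$, Lemma \ref{lem:1D}(iii) with $D=1$ gives $\alpha\leq M$. So $\|DT\|\leq M$, which completes (iii).

Finally, let $n\leq n_0$ and $\ell\leq\ell_0$. Then $w\leq C\ell$, so $|\log(\bar P(f)/\bar P(s))|\leq C\ell$. By \eqref{eq:between}, $\alpha,\gamma\leq e^{C\ell}$. We also have $A\leq e^{C\ell}$, by Lemma \ref{lem:heat}(i) if $\ell$ is small and by Lemma \ref{lem:heat}(ii) otherwise. As $\beta\leq C\ell$, \eqref{eq:DT} gives $\|DT\|\leq1+C\ell\leq1+C(M-1)$. This completes (ii).
\end{proof}

\begin{rem}
Let $V$ be bounded, convex and non-constant on the open half-sphere, and let $d\nu_\varepsilon\propto e^{-V/\varepsilon}d\sigma_+$. For all small $\varepsilon$, Theorem \ref{thm:main} gives
\[
\mathcal L(\nu_\varepsilon)=\int e^{(\sup V-V)/\varepsilon}\,d\sigma_+.
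\]
Hence $\varepsilon\log\mathcal L(\nu_\varepsilon)\to\sup V-\inf V$. For convex potentials, the blow-up found in \cite[Remark 9]{FFGZ} is thus at least exponential. If $V$ is radial, the formula holds for every $\varepsilon>0$. This covers the counterexample $V=d(\cdot,N)^2$ of \cite{FFGZ} in every dimension.
\end{rem}

We have not tried to estimate $C_0$. Our argument leaves the exact value of $\mathcal L(\nu)$ undetermined for non-radial densities when both $n<C_0$ and $m>1/C_0$.

\begin{question}
Does $\mathcal L(\nu)=1/m$ hold in this range as well?
\end{question}

\begin{thebibliography}{BGVV14}

\bibitem[Ary26]{Ary} S.~Aryan. Spectral obstructions to contracting transport maps on curved spaces. arXiv:2605.24705, 2026.

\bibitem[AHZ26]{AHZ} S.~Aryan, B.-X.~Han and Z.-N.~Zhu. Contracting transport maps on Riemannian manifolds. arXiv:2607.27711, 2026.

\bibitem[BGL14]{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and geometry of Markov diffusion operators}. Springer, 2014.

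\bibitem[Bal88]{Ball} K.~Ball. Logarithmically concave functions and sections of convex sets in $\R^n$. \emph{Studia Math.} 88:69--84, 1988.

\bibitem[BJ21]{BJ} T.~Beck and D.~Jerison. The Friedland--Hayman inequality and Caffarelli's contraction theorem. \emph{J. Math. Phys.} 62(10), 2021.

\bibitem[BL76]{BL} H.~J.~Brascamp and E.~H.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22:366--389, 1976.

\bibitem[BGVV14]{BGVV} S.~Brazitikos, A.~Giannopoulos, P.~Valettas and B.-H.~Vritsiou. \emph{Geometry of isotropic convex bodies}. American Mathematical Society, 2014.

\bibitem[Caf00]{Caf} L.~A.~Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214:547--563, 2000.

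\bibitem[FFGZ24]{FFGZ} M.~Fathi, M.~Fradelizi, N.~Gozlan and S.~Zugmeyer. Some obstructions to contraction theorems on the half-sphere. arXiv:2402.04649, 2024.

\bibitem[FMS24]{FMS} M.~Fathi, D.~Mikulincer and Y.~Shenfeld. Transportation onto log-Lipschitz perturbations. \emph{Calc. Var. Partial Differential Equations} 63, article 61, 2024.

\bibitem[Ham93]{Ham} R.~S.~Hamilton. A matrix Harnack estimate for the heat equation. \emph{Comm. Anal. Geom.} 1:113--126, 1993.

\bibitem[KM12]{KM} Y.-H.~Kim and E.~Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.} 354:827--862, 2012.

\bibitem[Kno57]{Kno} H.~Knothe. Contributions to the theory of convex bodies. \emph{Michigan Math. J.} 4:39--52, 1957.

\bibitem[Loe11]{Loe} G.~Loeper. Regularity of optimal maps on the sphere: the quadratic cost and the reflector antenna. \emph{Arch. Ration. Mech. Anal.} 199:269--289, 2011.

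\bibitem[Mil18]{Mil} E.~Milman. Spectral estimates, contractions and hypercontractivity. \emph{J. Spectr. Theory} 8:669--714, 2018.

\end{thebibliography}

\end{document}
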